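# Random edges help and hurt exact inference in structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bello and Honorio (2019) showed that a semidefinite program (SDP) recovers all binary labels of a grid from noisy edge observations, once about $\log^8 n$ random edges per node are added. We ask what a smaller perturbation does. Every new edge adds information, yet the effect on the SDP is not monotone. The unperturbed grid tolerates no flipped observation. With $m$ random edges, $n^{\Omega(1)}\le m=o(n)$, the number of random flips tolerated has order
$$\min\Big\{\sqrt{m\log\log(n/m)/\log(n/m)},\ n/m\Big\},$$
which peaks near $m=n^{2/3}$. We determine the limiting probability of exact recovery, with all constants. On ring lattices with constant noise, we show that random edges first destroy exact recovery and then restore it at an explicit sharp threshold.

## 1 Introduction

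Many tasks in vision, language and network analysis require predicting a large number of dependent labels together. The dependencies are described by a graph, and the prediction maximizes a score made of node and edge terms. Since this maximization is intractable in general, one often solves a convex relaxation and hopes that its solution is the correct labeling.

Globerson et al. (2015) proposed a model in which this hope can be examined. Each node has a binary label, and each edge reports whether its two labels agree, wrongly with probability $p$. For Erdős–Rényi graphs, the threshold at which the SDP relaxation returns the truth is known (Abbe et al., 2014; Hajek et al., 2016; Bandeira, 2018). For general graphs, Bello and Honorio (2019) gave a sufficient condition in terms of expansion, and Guruswami et al. (2023) related exactness to spectral sparsification. Statistical limits were studied by Chen et al. (2016) and Lee et al. (2021).

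The main example of Bello and Honorio (2019) comes from smoothed analysis (Krivelevich et al., 2015). One takes a poor expander, such as a grid, and adds each missing edge with probability $\varepsilon/n$. The model is motivated by small $\varepsilon$, but their guarantee uses $\varepsilon=\log^8n$. The recent spectral guarantee of Zheng and Honorio (2026) uses $\varepsilon=\Omega(\log^6 n)$. At these densities, almost all edges of the perturbed grid are new. Foster et al. (2018) consider sparse perturbations of rings, but for Hamming error and a different algorithm.

This leaves a basic question: *does a perturbation that is small compared with the graph help the SDP, and can it hurt?* We show that it does both, and we locate the transitions. The reason on the grid is that an edge of the infinite square lattice has effective resistance $1/2$, exactly the value at which one flipped edge breaks the relaxation. Correct random edges lower this resistance slightly, while a single flipped random edge is fatal.

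The marginal stability of one reversed bond, and the interaction of two, are known in the physics of the XY model (Vannimenus et al., 1989). The link between signed Laplacians and resistance appears in Zelazo and Bürger (2014), and the view of random edges as an effective mass in Korniss et al. (2006). Our test functions are modeled on those for perforated domains (Cioranescu and Murat, 1982), and our ring analysis on the optimal fluctuation method (Halperin and Lax, 1966). To our knowledge, the non-monotonicity, the limit law for grids and the threshold for rings are new.

## 2 Notation and Problem Formulation

Let $G$ be a connected graph on $n$ nodes. Each non-edge becomes a *shortcut* independently with probability $\varepsilon/n$. Each edge $e$ of the resulting graph is independently *bad* ($z_e=-1$) with probability $p<1/2$, and *good* ($z_e=1$) otherwise. Both $p$ and $\varepsilon$ may depend on $n$.

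For unknown labels $\mathbf y^*\in\{\pm1\}^n$, we observe $X_{ij}=z_{ij}y_i^*y_j^*$ on edges and set $X_{ij}=0$ elsewhere. The relaxation is
$$\max_Y\ \langle X,Y\rangle\quad\text{subject to}\quad Y_{ii}=1,\ Y\succeq0.$$

**Definition 1.** The SDP is *exact* if $\mathbf y^*\mathbf y^{*\top}$ is its unique optimum. It *fails* if this matrix is not an optimum.

Noisy node observations then fix the global sign (Bello and Honorio, 2019, Theorem 3), so we do not discuss them further.

Orient the edges arbitrarily, and let $b_e$ be the incidence vector of $e$. Let $L_0$ and $L_1$ be the Laplacians of $G$ and of the shortcuts, and put $L=L_0+L_1$. Define
$$\mathcal E_j(f)=f^\top L_jf,\qquad M=\sum_ez_eb_eb_e^\top,\qquad T(e,e')=b_e^\top L^+b_{e'},\qquad T_0(e,e')=b_e^\top L_0^+b_{e'}.$$
A set of edges as a subscript denotes a principal submatrix.

We write $\lambda=\log n$ and $u=\log\log n$, and "whp" means with probability $1-o(1)$. Positive constants $c,C$ may depend on parameters declared fixed.

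## 3 On Exact Recovery in Perturbed Graphs

We treat bad shortcuts first and bad grid edges second. Both parts use the following standard facts.

**Lemma 1.** Let $B$ be the set of bad edges. If $M\succ0$ on $\mathbf 1^\perp$, equivalently $\frac12I-T_B\succ0$, then the SDP is exact. It fails if and only if $M\not\succeq0$, equivalently $\frac12I-T_B\not\succeq0$.

*Proof.* By switching signs we may take $\mathbf y^*=\mathbf 1$. The objective is then a constant minus $\langle M,Y\rangle$, and $M\mathbf 1=0$. So $\mathbf 1\mathbf 1^\top$ is optimal if $M\succeq0$, and uniquely so if $M\succ0$ on $\mathbf 1^\perp$. If $f^\top Mf<0$, then $Y_{ij}=\cos(s(f_i-f_j))$ is better for small $s>0$. The equivalences follow from $M=L-2\sum_{e\in B}b_eb_e^\top$. ∎

In particular, the probability of failure is nondecreasing in $p$.

**Lemma 2 (Matrix Bernstein).** Let $Q$ be a positive semidefinite form on $\mathbb R^n$, and let $\zeta_j\in\{0,\pm1\}$ be independent. Suppose that $\langle v_j,f\rangle^2\le\kappa Q(f)$ and $\sum_j\mathbb E|\zeta_j|\langle v_j,f\rangle^2\le Q(f)$ for all $f$. For $0<\eta\le1$, with probability at least $1-2ne^{-\eta^2/(4\kappa)}$,
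$$\Big|\sum_j(\zeta_j-\mathbb E\zeta_j)\langle v_j,f\rangle^2\Big|\le\eta Q(f)\quad\text{for all }f.$$

This is Theorem 1.4 of Tropp (2012) after normalizing by $Q$: the summands have norm at most $2\kappa$ and total variance at most $\kappa$.

### 3.1 Bad Shortcuts

Our first result holds for all planar graphs of bounded degree.

**Theorem 1.** Let $G$ be planar with bounded degree.

(a) If $\varepsilon=O(1)$ and $p\varepsilon n\to\infty$, the SDP fails whp.

(b) If $\varepsilon\to0$, the probability that some shortcut is bad and the SDP does not fail tends to zero.

*Proof.* Every local limit of uniformly rooted finite planar graphs of bounded degree is almost surely recurrent (Benjamini and Schramm, 2001). By compactness, for each $\eta>0$ there is therefore a radius $R$ with the following property. For large $n$, at least $(1-\eta)n$ nodes $x$ admit a function $w_x$, supported within graph distance $R$ of $x$, with $w_x(x)=1$ and $\mathcal E_0(w_x)\le1$.

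Call such a node *exposed* if no good shortcut meets this ball. This has probability at least $(1-\varepsilon/n)^{Cn}$. The number of exposed nodes has variance $O(n)$ by the Efron–Stein inequality. So whp it is $\Omega(n)$ in case (a), and at least $(1-2\eta)n$ in case (b).

If a bad shortcut joins exposed nodes $x,y$ at distance greater than $2R+1$, then $f=w_x-w_y$ has $f^\top Mf\le2-4<0$. Given the good shortcuts, the remaining non-edges are bad shortcuts independently, with a common probability of at least $p\varepsilon/n$. This proves (a). In (b), given that bad shortcuts exist, a uniformly chosen one has this form with probability at least $1-4\eta-o(1)$. Let $\eta\to0$. ∎

**Remark 1.** For every fixed $\varepsilon>0$, the noise threshold on these graphs thus has order $1/n$, the level at which the first bad edge appears.

### 3.2 Bad Grid Edges

Now let $G$ be the $N\times N$ grid, with $n=N^2$ and nodes at the points of $(\mathbb Z+\frac12)^2$ in the square $[0,N]^2$. Fix $\gamma>0$ and assume throughout this subsection that
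$$n^{\gamma-1}\le\varepsilon=o(1).$$
We use the quantities
$$\ell=\log\frac1\varepsilon,\quad \delta=\frac{\varepsilon\log\ell}{4\ell},\quad r=\varepsilon^{-1/2},\quad\xi=r\sqrt\lambda,\quad r_-=\frac\xi u,\quad r_+=r\lambda^2.$$

A grid edge $e$ has midpoint $x_e$ and unit direction $d_e$. Let $h_e$ and $\bar h_e$ be the distances from $x_e$ to the nearest and second nearest sides of the square. For $v=x_{e'}-x_e$, write $|e-e'|=|v|$ and
$$\psi_e(x)=\frac{\langle d_e,x-x_e\rangle}{2\pi|x-x_e|^2},\qquad K(e,e')=\frac{\langle d_e,d_{e'}\rangle|v|^2-2\langle d_e,v\rangle\langle d_{e'},v\rangle}{2\pi|v|^4}.$$
We use the standard resistance bound $(f(x)-f(y))^2\le C\lambda\mathcal E_0(f)$, together with the following deterministic estimates, proved in Appendix A.

**Lemma 3.** There are solutions $\varphi_e$ of $L_0\varphi_e=b_e$ such that the following hold.

(a) $|\varphi_e(x)|\le C/|x-x_e|$ and $\varphi_e(x)=\psi_e(x)+O(|x-x_e|^{-2}+h_e^{-1})$.

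(b) For $e\ne e'$, $|T_0(e,e')|\le C/|e-e'|^2$ and $T_0(e,e')=K(e,e')+O(|e-e'|^{-3}+h_e^{-2})$.

(c) $T_0(e,e)=\frac12+\frac1{8\pi h_e^2}+O(h_e^{-3}+\bar h_e^{-2})$.

(d) For $4\le R\le N/4$ and each node $x$, at distance $h_x$ from the boundary, there is a function $g_x$ supported within distance $R$ of $x$ such that
$$g_x(x)=\frac{\log R}{2\pi}+O\Big(1+\log^+\frac R{h_x}\Big),\qquad |g_x(y)|\le C\Big(1+\log^+\frac R{1+|x-y|}\Big),$$
$$\|L_0g_x-\mathbf 1_x\|\le C/R,\qquad g_x^\top L_0g_y=g_y(x)+O(1).$$

The benefit of the shortcuts is measured by the matrix $S=T_0-T$, indexed by grid edges. It satisfies $0\preceq S\preceq I$, and its rank is at most the number of shortcuts. For $\varphi=\sum_e\alpha_e\varphi_e$, we have $\alpha^\top T\alpha=\max_f(2f^\top L_0\varphi-f^\top Lf)$. Completing the square gives
$$\alpha^\top S\alpha=\min_f\ \big[\mathcal E_0(f)+\mathcal E_1(\varphi-f)\big].\tag{1}$$

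Call a set of one or two grid edges *$R$-separated* if its edges are at distance at least $R$ from the boundary and from each other. The next lemma shows that the shortcuts lower a typical edge resistance by $(1+o(1))\delta$.

**Lemma 4.** Suppose $\varepsilon\le n^{-1/4}$, and fix $\eta>0$. Uniformly over $r_-$-separated sets $F$,
$$P\big(S_F\succeq(1-\eta)\delta I\big)=1-O(\lambda^{-5}),\qquad P\big(S_F\preceq(1+\eta)\delta I\big)=1-o(1).$$

*Proof.* Here $\ell\asymp\lambda$. Put $Z=\varepsilon u/(8\pi)$, so that $\delta\sim2\pi Z/\ell$, and put $s=r\lambda^{-10}$. Let $U$ be the union of the discs of radius $2\xi$ around the points $x_e$, $e\in F$. List the shortcuts meeting $U$ as $x_iy_i$, with $x_i\in U$. The annuli
$$A_e=\{x:\ ru\le|x-x_e|\le\xi/u^2\}$$
are disjoint and lie in the square. With probability $1-O(\lambda^{-5})$, the following four properties hold.

1. No $y_i$ lies in $U$. Each $x_i$ and $y_i$ is more than $3s$ from the boundary and from every other shortcut end. Indeed, the expected number of violations is $O(\lambda\varepsilon s^2+\varepsilon\xi s+\lambda s/N+\lambda\xi^2/n)$.

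2. Each $A_e$ contains $O(\lambda/u^4)$ ends, and
$$\sum_{x_i\in A_e}|x_i-x_e|^{-2}=O(\varepsilon u),\qquad\sum_{x_i\in A_e}\psi_e(x_i)^2\sim Z.$$
The last sum has mean asymptotic to $\frac\varepsilon{4\pi}\log(\sqrt\lambda/u^3)\sim Z$. The terms of both sums are $O(\varepsilon/u^2)$, so Chernoff's bound gives relative error $u^{-1/2}$ except with probability $O(e^{-cu^2})$. It also bounds the number of ends.

3. $\mathcal E_1(\varphi_e)\le\varepsilon\lambda^6$ for $e\in F$. This is Markov's inequality, since the mean is at most $\varepsilon\|\varphi_e\|^2=O(\varepsilon\lambda)$.

4. $\|f\|^2\le C\lambda^3\varepsilon^{-1}f^\top Lf$ for all $f\perp\mathbf 1$. For this, apply Lemma 2 to $\mathcal E_1$ with $Q=\lambda^3\mathcal E_0+\varepsilon\|\cdot\|^2$, $\kappa=C\lambda^{-2}$ and accuracy $1/2$.

Let $\alpha\in\mathbb R^F$ be a unit vector; all estimates below are uniform in $\alpha$. Put $\Sigma=\alpha^\top S\alpha$. Set $c_i=\alpha_e\psi_e(x_i)$ if $x_i\in A_e$, and $c_i=0$ outside the annuli. Then $\|c\|^2\sim Z$.

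**Lower bound.** Let $q=\sum_ic_i(\mathbf 1_{x_i}-\mathbf 1_{y_i})$. For $x_i\in A_e$, Lemma 3(a) gives
$$\varphi(x_i)-\varphi(y_i)=c_i+O\big(1/(u|x_i-x_e|)\big).$$
Hence $\langle q,\varphi\rangle\sim Z$.

Take $R=r\lambda^{10}$ in Lemma 3(d), and let $w=\sum_ic_i(g_{x_i}-g_{y_i})$. By property 1, each of these functions $g$ has energy $\ell/(4\pi)+O(u)$, and each cross term is $O(u)$. Only $O(\lambda/u^4)$ coefficients are nonzero, so
$$\mathcal E_0(w)\sim\frac{Z\ell}{2\pi},\qquad\|q-L_0w\|\le\frac{C\sqrt{\lambda Z}}R.$$

Let $f\perp\mathbf 1$ attain the minimum in (1). Since $\Sigma\le\mathcal E_1(\varphi)$, we have $f^\top Lf\le4\mathcal E_1(\varphi)$. Properties 3 and 4 then give $\|f\|^2\le C\lambda^9$. By Cauchy–Schwarz,
$$\langle q,\varphi\rangle=\langle q,\varphi-f\rangle+w^\top L_0f+\langle q-L_0w,f\rangle\le\big(\|c\|+\sqrt{\mathcal E_0(w)}\big)\sqrt\Sigma+o(Z).$$
Therefore $\Sigma\ge(1-o(1))2\pi Z/\ell$.

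**Upper bound.** Let $\chi_e$ be a $(1/\xi)$-Lipschitz cutoff that equals $1$ within distance $\xi$ of $x_e$ and $0$ beyond $2\xi$. Put $v=\sum_e\alpha_e\chi_e\varphi_e$. Lemma 3(a,b) gives $\mathcal E_0(\varphi-v)=O(\xi^{-2})=o(\delta)$.

Whp no shortcut ends within $r/u$ of a point $x_e$. The ends at distances in $[r/u,ru]\cup[\xi/u^2,2\xi]$ contribute $O(\varepsilon\log u)=o(Z)$ in expectation to $\sum_i|x_i-x_e|^{-2}$. With property 2, this gives $\sum_iv(x_i)^2\sim Z$ whp.

Now take $R=s$ in Lemma 3(d), and let $w_x=g_x/g_x(x)$. For $x\in\{x_i,y_i\}$, these functions have disjoint, nonadjacent supports and energies $(1+o(1))4\pi/\ell$. Choose
$$f=\varphi-v+\tfrac12\sum_iv(x_i)(w_{x_i}-w_{y_i}).$$
Then $\varphi-f$ equals $v(x_i)/2$ at both $x_i$ and $y_i$, and vanishes at all other shortcut ends. Thus $\mathcal E_1(\varphi-f)=0$, and (1) gives $\Sigma\le\mathcal E_0(f)\le(1+o(1))2\pi Z/\ell$. ∎

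We also need a weaker bound that holds at all locations simultaneously.

**Lemma 5.** Whp every $r_+$-separated set $F$ satisfies $\frac12I-T_F\succeq c\varepsilon\lambda^{-2}I$.

*Proof.* For a large constant $C_1$, a union bound shows that whp every subgrid of side $\lceil C_1\xi\rceil$ is joined by a shortcut to every subgrid of side $\lfloor N/10\rfloor$.

Given a unit vector $\alpha\in\mathbb R^F$, choose $e$ with $|\alpha_e|\ge1/2$. By Lemma 3(a), $|\varphi|\ge c/\xi$ on a small subgrid placed at $x_e+10C_1\xi d_e$. Also $|\varphi|\le C/N=o(1/\xi)$ on a large subgrid at distance at least $N/10$ from $F$.

For a shortcut $xy$ joining the two, (1) and the resistance bound give
$$c/\xi\le|\varphi(x)-\varphi(y)|\le C\sqrt{\lambda\,\alpha^\top S\alpha}.$$
So $S_F\succeq c\varepsilon\lambda^{-2}I$, while $\|(T_0)_F-\frac12I\|=O(\varepsilon\lambda^{-4})$ by Lemma 3. ∎

Let $B_0$ be the set of bad grid edges. It may have polynomial size, but only its subsets of size one and two matter.

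**Lemma 6.** Suppose $p^2n/\varepsilon\to0$. Whp the following implication holds. If $\frac12I-T_F\succeq\varepsilon\lambda^{-3}I$ for every singleton $F\subseteq B_0$, and for every pair $F\subseteq B_0$ at distance at least $r_+$ from the boundary, then $\frac12I-T_{B_0}\succ0$.

*Proof.* Condition on the shortcuts. Whp there are at most $\varepsilon n$ of them, so $\operatorname{Tr}S\le\varepsilon n$. Whp no bad grid edge is within $r$ of the boundary or of another one, because $pNr+p^2nr^2\to0$.

Put $\sigma_e=S(e,e)+\varepsilon$ and
$$H(e,e')=\frac{(\frac12I-T)(e,e')}{\sqrt{\sigma_e\sigma_{e'}}}.$$
Let $A$ agree with $H$ when $|e-e'|\ge r$ and vanish otherwise. From $S^2\preceq S$ and Lemma 3(b),
$$\sum_{e'}A(e,e')^2\le C/\varepsilon.\tag{2}$$
Moreover, $\|A\|\le\Gamma:=C\lambda/\varepsilon$. Indeed, the normalized $S$ has norm at most $1/\varepsilon$. Its deleted entries are at most $1$ in absolute value and number $O(1/\varepsilon)$ per row. The retained part of the normalized $T_0$ has absolute row sums $O(\lambda/\varepsilon)$.

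For large $n$, we have $p^2n\Gamma\le\lambda$ and $p\Gamma\le\lambda n^{-\gamma/2}$. Set $\tau=n^{-\gamma/20}$, and *link* $e,e'$ if $|A(e,e')|\ge\tau$. Each edge has at most $\Gamma/\tau^2$ links. First moment bounds show that whp:

- No bad edge is linked to two bad edges, since $np^3\Gamma^2/\tau^4\to0$.
- No linked bad pair has a member within $r_+$ of the boundary, since $Nr_+p^2\Gamma/\tau^2\to0$.
- Every bad pair with $|A(e,e')|\ge\lambda^{-4}$ has $\sigma_e,\sigma_{e'}\le2\varepsilon\lambda^9$. Here at most $n/\lambda^9$ edges have $S(e,e)\ge\varepsilon\lambda^9$, and each has $O(\lambda^8/\varepsilon)$ such partners by (2).

Obtain $A'$ from $A$ by deleting the linked entries, so that $\|A'\|\le2\Gamma/\tau$. Expand $\operatorname{Tr}(A'_{B_0})^4$ over closed walks. The diagonal of $A'$ is zero, so walks with a repeated index have nonnegative weight. Hence
$$\mathbb E\operatorname{Tr}(A'_{B_0})^4\le p^4\operatorname{Tr}(A')^4+4np^3\Gamma^2+2np^2\Gamma\tau^2=O(\lambda\tau^2),$$
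where we used $\operatorname{Tr}(A')^4\le2n\Gamma\|A'\|^2$. Thus $\|A'_{B_0}\|\le\tau^{1/4}$ whp.

The matrix $H_{B_0}-A'_{B_0}$ is block diagonal, and its blocks are $H_F$ for sets $F$ covered by the hypothesis. For bad $e$, Lemma 3(c) gives $\sigma_e\le\frac12-T(e,e)+C\varepsilon$, so $H(e,e)\ge c\lambda^{-3}$.

A block with no off-diagonal entry of size at least $\lambda^{-4}$ therefore has least eigenvalue at least $c\lambda^{-3}/2$. Every other block has least eigenvalue at least $\lambda^{-12}/2$, by the third property. Both bounds exceed $\tau^{1/4}$. ∎

We can now prove the main result.

**Theorem 2.** On the grid, let $n^{\gamma-1}\le\varepsilon=o(1)$, let $p=p_n$ be arbitrary, and put
$$t=p\sqrt{\frac{2n}{\pi\delta}}=p\sqrt{\frac{8n\log(1/\varepsilon)}{\pi\varepsilon\log\log(1/\varepsilon)}}.$$
Then
$$P(\text{the SDP is exact})=\exp\Big(-\frac{p\varepsilon n}2-2t-t^2\Big)+o(1),$$
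and the SDP fails with the complementary probability, up to $o(1)$.

*Proof.* Failure is monotone in $p$, so we may assume that $t$ and $p\varepsilon n$ are bounded. Then $p^2n/\varepsilon=O(\delta/\varepsilon)\to0$.

**Counting obstacles.** For fixed $\beta>0$, a *$\beta$-obstacle* is a grid edge with $1/(8\pi h_e^2)>\beta\delta$, or a pair of grid edges with $|K(e,e')|>\beta\delta$. Let $\mathcal O_\beta$ be the event that no $\beta$-obstacle is contained in $B_0$.

The number of obstacles of the first kind is asymptotic to $8N/\sqrt{8\pi\beta\delta}$. In polar coordinates, $2\pi|v|^2|K|$ equals $|\cos2\vartheta|$ for parallel edges and $|\sin2\vartheta|$ for perpendicular ones. In each case the region $|K|>\beta\delta$ has area $1/(\pi\beta\delta)$. So the number of the second kind is asymptotic to $2n/(\pi\beta\delta)$.

Each edge lies in $O(1/\delta)$ obstacles, and $p/\delta\to0$. The Harris and Janson inequalities give
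$$P(\mathcal O_\beta)=\exp(-2t/\sqrt\beta-t^2/\beta)+o(1).\tag{3}$$

**Obstacles decide definiteness.** Call a singleton in $B_0$ *critical* if $h_e<r_+$, and a pair in $B_0$ critical if $|e-e'|<r_+$. Every obstacle in $B_0$ is critical. The expected number of critical sets is $O(pNr_++p^2nr_+^2)=O(\lambda^4)$. If $\varepsilon>n^{-1/4}$, then $p^2n/\varepsilon=O(n^{-1/4})$, and whp there are none.

If $\varepsilon\le n^{-1/4}$, then
$$pNr_-+p^2nr_-^2+pr_+^2+p^2Nr_+^3\to0.$$
So whp all critical sets are $r_-$-separated, critical singletons have $\bar h_e\ge r_+$, and critical pairs are at least $r_+$ from the boundary. By Lemma 3, the largest eigenvalue of $(T_0)_F-\frac12I$ for a critical set $F$ is then
$$\frac1{8\pi h_e^2}+o(\delta)\qquad\text{or}\qquad|K(e,e')|+o(\delta).$$

Fix a small $\eta>0$. The shortcuts are independent of $B_0$. By Lemma 4 and a union bound, whp $S_F\succeq(1-\eta)\delta I$ for every critical set $F$. On $\mathcal O_{1-2\eta}$, these sets thus satisfy $\frac12I-T_F\succeq(\eta-o(1))\delta I$. Lemma 5 covers all other sets required by Lemma 6. Hence $\frac12I-T_{B_0}\succ0$ on $\mathcal O_{1-2\eta}$, except with probability $o(1)$.

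If $\mathcal O_{1+2\eta}$ does not hold, choose a $(1+2\eta)$-obstacle $F\subseteq B_0$ without looking at the shortcuts. The upper bound in Lemma 4 shows that $\frac12I-T_F$ has a negative eigenvalue, except with probability $o(1)$.

**Adding the bad shortcuts.** The event that no shortcut is bad is independent of $B_0$ and has probability $e^{-p\varepsilon n/2}+o(1)$. Outside this event the SDP fails, except with probability $o(1)$, by Theorem 1(b). Combine this with Lemma 1 and (3), and let $\eta\to0$. ∎

## 4 Examples of Perturbations that Help and Hurt

On the unperturbed grid, $T_0(e,e)>1/2$ for every edge. This is because the unique unit flow of least energy on the infinite lattice has energy $1/2$ and infinite support. By Lemma 1, any single bad edge makes the SDP fail. Theorems 1 and 2 show which perturbations repair this.

**Corollary 1 (A window of useful perturbations).** On the grid, let $p=n^{-a}$ with $2/3<a<1$, and $\varepsilon=n^{-b}$ with $0\le b<1$. Whp the SDP is exact if $1-a<b<2a-1$, and fails if $b<1-a$ or $b>2a-1$.

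For instance, take $p=n^{-3/4}$. The SDP fails with about $n^{0.4}$ shortcuts, is exact with $n^{0.6}$, and fails again with $n^{0.8}$.

**Corollary 2 (The best sparse perturbation).** On the grid, put
$$p_*=n^{-2/3}\Big(\frac{\log\log n}{\log n}\Big)^{1/3},\qquad\varepsilon_*=\frac1{np_*}.$$
If $p/p_*\to0$, the SDP is exact whp for $\varepsilon=\varepsilon_*$. If $p/p_*\to\infty$, it fails whp for every choice of $\varepsilon=O(1)$.

**Remark 2.** These failures are due to the relaxation. Maximum likelihood recovers $\pm\mathbf y^*$ whp for every $\varepsilon$ when $p=o(n^{-1/2})$. A competing labeling whose difference from $\mathbf y^*$ cuts $j$ grid edges is at least as likely with probability at most $(2\sqrt p)^j$. Every grid cut is a disjoint union of minimal cuts. There are $O(1)$ minimal cuts of size two, $O(N)$ of size three and $O(n3^j)$ of size $j$. The union bound is therefore $\exp(O(p+Np^{3/2}+np^2))-1\to0$.

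Our last example has constant noise, and the SDP is exact before the perturbation. The *ring lattice* joins the nodes of $\mathbb Z_n$ at cyclic distance at most $k$. Adding shortcuts gives the small-world graph of Newman and Watts (1999).

**Theorem 3 (Ring lattices).** Fix $p\in(0,\frac12)$ and $\gamma,\eta>0$. Suppose $k/\log n\to\infty$ and $k\le n^{1/3-\gamma}$. Define
$$W(x)=1-(1-p)e^{-x^2}-pe^{x^2},\qquad x_p=\sqrt{\log\tfrac{1-p}p},\qquad J=\int_0^{x_p}\sqrt{W(x)}\,dx,$$
$$\varepsilon_c=\frac{3\log^2(n/k^3)}{16(1-2p)J^2k^3}.$$
Then whp the SDP:

(a) is exact if $\varepsilon n\to0$;

(b) fails if $\varepsilon n\to\infty$ and $\varepsilon\le(1-\eta)\varepsilon_c$;

(c) is exact if $(1+\eta)\varepsilon_c\le\varepsilon\le n/2$.

In regime (b), discarding the new observations restores exact recovery. Corollary 2 and Theorem 3 are proved in Appendix A.

## 5 Concluding Remarks

We determined how sparse random perturbations affect the SDP on grids and ring lattices. On grids, failure has three sources, which give the three terms in Theorem 2: a bad shortcut, a bad edge near the boundary, and two bad edges near each other. The best perturbation with $\varepsilon=O(1)$ has $n^{2/3+o(1)}$ edges. On ring lattices, a perturbation can destroy exact recovery that held without it.

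Our results concern the SDP optimum itself, and rounding may succeed where the relaxation is not tight. The convergence in Theorem 2 may be very slow, since the proof needs $\log\log n$ to be large. We have not determined the noise threshold of the grid for $1\ll\varepsilon\lesssim\log n$.

# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Lemma 3

Let $a$ be the potential kernel of $\mathbb Z^2$, normalized so that its graph Laplacian is $-\mathbf 1_0$. It vanishes at $0$, equals $1/4$ at the four neighbors, and satisfies (Kozma and Schreiber, 2004, equation (4))
$$a(x)=\frac{\log|x|}{2\pi}+c_0-\frac{\cos(4\arg x)}{24\pi|x|^2}+O(|x|^{-4}).$$
On the infinite lattice, an edge $e$ from $e^-$ to $e^+$ has potential
$$a(x-e^-)-a(x-e^+)=\psi_e(x)+O(|x-x_e|^{-2}).$$
Its increment is $1/2$ along $e$, and $K(e,e')+O(|e-e'|^{-3})$ along any other edge $e'$.

Consider the images of $e$ under the group generated by reflections in the sides of the square. Group them into quadruples, symmetric about the points $2Nj$ for $j\in\mathbb Z^2$. The four directions in a quadruple sum to zero. So for $\|j\|_\infty\ge2$, the quadruple contributes $O(N^{-2}|j|^{-3})$ to an increment inside the square.

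The sum of increments over all quadruples therefore converges absolutely. It is a gradient and is invariant under the reflections, so it vanishes on edges crossing the sides. Its restriction to the square is thus the gradient of a solution $\varphi_e$. With a suitable additive constant, the distant quadruples contribute $O(1/N)$ to $\varphi_e$ and $O(N^{-2})$ to its increments.

A bounded number of images remain. For any point $x$ of the square, each image other than $e$ is at distance at least $\max(|x-x_e|,h_e)$ from $x$. This proves (a) and (b).

For (c), the nearest image is at distance $2h_e$ from $x_e$. Its kernel $K$ with $e$ equals $1/(8\pi h_e^2)$, whether $e$ is parallel or perpendicular to the side. All other images are at distance at least $\bar h_e$.

For (d), fix a smooth cutoff $\chi$ that equals $1$ on the disc of radius $1/2$ and is supported in the unit disc. On the infinite lattice, consider
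$$y\mapsto\chi\Big(\frac{y-x}R\Big)\Big(\frac{\log R}{2\pi}+c_0-a(y-x)\Big).$$
Its Laplacian is $\mathbf 1_x-\rho$, where $\rho$ is supported within distance $R+1$ of $x$ and $|\rho|\le CR^{-2}$. Define $g_x(y)$ by summing this function over the images of $y$. At most four terms are nonzero, and this folding carries the lattice Laplacian to $L_0$. The first three estimates follow. The last follows from the bound on $\rho$ and $\sum_{y'}|g_y(y')|=O(R^2)$. ∎

### A.2 Proof of Corollary 2

At $\varepsilon=\varepsilon_*$, both $p\varepsilon n$ and $t$ have order $p/p_*$, which proves the first claim.

Now let $p/p_*\to\infty$. Theorem 1(a) covers $\varepsilon\ge\varepsilon_*$. Theorem 2 covers $n^{-1/2}\le\varepsilon\le\varepsilon_*$, where $t\to\infty$. For smaller $\varepsilon$, compare with the parameters $(\varepsilon,p)=(n^{-1/2},n^{-0.7})$. There, whp the SDP fails and all shortcuts are good. Deleting good shortcuts and making more edges bad can only decrease $M$. ∎

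### A.3 Proof of Theorem 3

Put
$$\theta=1-2p,\qquad m_2=\sum_{j\le k}j^2\sim k^3/3,\qquad a=\sqrt{\theta m_2\varepsilon},\qquad\Lambda=\log(n/k^3)\asymp\lambda.$$
The threshold $\varepsilon_c$ corresponds to $4Ja\sim\Lambda$. We pass to subsequences when separating cases.

The eigenvalues of $L_0$ are $\mu(\omega)=\sum_{j\le k}2(1-\cos j\omega)$ for $\omega\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. They satisfy $\mu(\omega)\ge c\min(k,k^3\omega^2)$, and $\mu(\omega)\sim m_2\omega^2$ when $k\omega\to0$. Fourier expansion shows that every ring edge has resistance $O(1/k)$. By Lemma 2, whp
$$\sum_{e\text{ in the ring}}z_e\langle b_e,f\rangle^2=(\theta+o(1))\,\mathcal E_0(f)\quad\text{uniformly in }f.\tag{4}$$
This proves (a), since in that case there are no shortcuts whp.

**Part (b).** First suppose $a\to\infty$, and put $D=a/\varepsilon=\theta m_2/a$. Let $w(y)=1-(1-p)e^{-y}-pe^y$, so that $W(x)=w(x^2)$. For a function $\Phi$ on $\mathbb R$, define
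$$\Psi_\Phi(s)=s\int\Phi'^2+\int w(s\Phi^2).$$

Let $\Phi_*$ be the even solution of $2\Phi''=W'(\Phi)$ with $\Phi_*(0)=x_p$. It satisfies $\Phi_*'^2=W(\Phi_*)$ and decays exponentially. The function $\Psi_{\Phi_*}$ is strictly concave, and
$$\Psi_{\Phi_*}'(1)=\int(\Phi_*'^2+\Phi_*\Phi_*'')=0,\qquad\Psi_{\Phi_*}(1)=4J.$$
So for any $\beta>0$, a truncation $\Phi=(\Phi_*-\beta')_+$ with small $\beta'>0$ has compact support and $\sup_s\Psi_\Phi(s)<4J+\beta$.

Take an arc $U$ of about $n/\lambda^2$ nodes. Place in it at least $e^{(1-o(1))\Lambda}$ translates $f_j$ of $\Phi(\cdot/D)$ with disjoint supports. Let $Y_j$ be the sum of $z_{xy}f_j(x)^2$ over shortcuts with $x\in U$ and $y\notin U$. The $Y_j$ are independent, and for every real $s$,
$$a^{-1}\log\mathbb Ee^{-sY_j}\to-\int w(s\Phi^2).$$
This limit is finite and smooth, and its Legendre transform is finite and continuous. By the Gärtner–Ellis theorem, for some $\beta''>0$,
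$$P\Big(Y_j<-(1+\beta'')a\int\Phi'^2\Big)\ge e^{-(4J+2\beta)a}.$$

For small $\beta$, this event therefore occurs for some $j$ whp. Take the first such $j$. Shortcuts inside $U$ are independent of the $Y_j$, and one meets the support of $f_j$ with probability $O(a|U|/n)=o(1)$. Cauchy–Schwarz gives $\theta\mathcal E_0(f_j)\le a\int\Phi'^2$. By (4), $f_j^\top Mf_j<0$ whp.

If $a=O(1)$, use a tent function $\Phi$, with $D=1/\varepsilon$ and $|U|\sim\sqrt{n/\varepsilon}=o(n)$. Now $\mathcal E_0(f_j)=O(1)$, and $Y_j$ falls below any fixed constant with probability bounded away from zero. The number of translates has order $\sqrt{\varepsilon n}\to\infty$, so the same argument applies.

**Part (c).** We have $n^{-1}\sum_{\omega\ne0}(\mu(\omega)+\varepsilon)^{-1}=O(1/k+1/a)$. So Lemma 2 applies to the shortcuts with $Q=\mathcal E_0+\varepsilon\|\cdot\|^2$ and $\kappa=O(1/k+1/a)$. On $\mathbf 1^\perp$, their signed form has mean $\theta\varepsilon(\|f\|^2-\mathcal E_0(f)/n)$. Together with (4), this proves (c) when $a\ge C\lambda$ for a large constant $C$.

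It remains to treat $(1+\eta')\Lambda\le4Ja=O(\lambda)$, with $\eta'>0$ fixed. Again put $D=a/\varepsilon$. Whp every arc of at most $D$ nodes contains $O(a)$ shortcut ends. List the shortcuts as $x_iy_i$, with signs $z_i$.

*Smoothing.* For $f\perp\mathbf 1$, let $g$ be its moving average over $2\lfloor k^{3/2}\rfloor+1$ consecutive nodes. Comparing Fourier multipliers with $\mu$ gives
$$m_2\sum_x(g(x+1)-g(x))^2\le(1+o(1))\mathcal E_0(f),$$
$$\|f-g\|^2\le C\mathcal E_0(f),\qquad\|f-g\|_\infty^2\le\frac Ck\mathcal E_0(f).$$
For the first bound, split the frequencies at $|\omega|=k^{-5/4}$. Lemma 2 with $Q=\sqrt{\lambda/k}\,\mathcal E_0$ now shows that whp $\mathcal E_1(f-g)=o(1)\mathcal E_0(f)$, uniformly in $f$.

Let $\Phi$ be the piecewise linear function on the circle of length $n/D$ with $\Phi(x/D)=g(x)$, and put $\|\Phi\|_*^2=\int(\Phi'^2+\Phi^2)$. Then $\theta\mathcal E_0(f)\ge(1-o(1))a\int\Phi'^2$. By the Sobolev inequality on unit intervals, the sum of $g^2$ over all shortcut ends is $O(a)\|\Phi\|_*^2$.

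*Separating the two ends of each shortcut.* We claim that whp
$$\sum_iz_ig(x_i)g(y_i)=o(a)\|\Phi\|_*^2\quad\text{uniformly in }f.$$
Divide the ring into arcs of about $bD$ nodes, where $b=\lambda^{-1/4}$. Replacing $g$ by its averages on these arcs changes the sum by $O(a\sqrt b)\|\Phi\|_*^2$. The result is a quadratic form in the vector of averages, and this vector has squared norm $O(1/b)\|\Phi\|_*^2$. Since $g\perp\mathbf 1$, the mean of the form is $O(ak/n)\|\Phi\|_*^2$.

The matrix of the form has independent entries up to symmetry, with variance $O(\lambda)$ summed over each row. Any two arcs are joined by $O(k^3/n)=O(n^{-3\gamma})$ shortcuts in expectation. So truncating the entries at a large constant changes nothing whp, and changes the mean matrix by $o(1)$ in norm.

A symmetric matrix of order at most $n$, with independent centered entries bounded by a constant and row variance sums at most $\sigma^2$, has norm $O(\sigma+\sqrt{\log n})$ whp (Bandeira and van Handel, 2016, Section 3.4). The centered form is therefore $O(\sqrt\lambda/b)\|\Phi\|_*^2$, which proves the claim.

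Define
$$q(\Phi)=\int\Phi'^2+\frac1a\sum_iz_i\big(\Phi(x_i/D)^2+\Phi(y_i/D)^2\big).$$
For every fixed $\beta\in(0,1)$, the preceding estimates and (4) give
$$f^\top Mf\ge\frac{\beta\theta}4\mathcal E_0(f)+a\Big(q(\Phi)-\big(\tfrac\beta4+o(1)\big)\|\Phi\|_*^2\Big).\tag{5}$$

*Positivity on a window.* Let $W_\beta(x)=W(x)-2\beta x^2$, and let $x_\beta$ be its first positive zero. Choose $\beta$ so small that
$$J_\beta:=\sqrt{1-2\beta}\int_0^{x_\beta}\sqrt{W_\beta}\quad\text{satisfies}\quad4J_\beta a\ge(1+\eta'/2)\Lambda.$$

Fix a constant $A$ and a nonzero $\Phi\in H_0^1(0,A)$, placed on any arc of length $A$. By homogeneity, we may scale $\Phi$ so that $\max|\Phi|=x_\beta$. The expected number of shortcuts with both ends in the arc is $o(1)$. The exponential Markov inequality gives
$$P\big(q(\Phi)\le2\beta\|\Phi\|_*^2\big)\le\exp\Big(-a\int\big[(1-2\beta)\Phi'^2+W_\beta(\Phi)\big]+o(a)\Big)\le e^{-(4J_\beta-o(1))a}.$$
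The last step uses the arithmetic–geometric mean inequality and the fact that $|\Phi|$ travels from $0$ to $x_\beta$ and back.

The set $\{\Phi\in H_0^1(0,A):\int\Phi'^2=1\}$ is totally bounded in the supremum norm. On this set, $q$ and $\|\cdot\|_*^2$ are Lipschitz in that norm with constants independent of $n$, because the arc contains $O(a)$ ends.

Take a sufficiently fine finite net within this set, and a union bound over the net and over $O(n/D)=e^{(1+o(1))\Lambda}$ prescribed arcs. Whp $q(\Phi)\ge\beta\|\Phi\|_*^2$ for every $\Phi\in H^1$ supported in one of these arcs.

*Joining the windows.* Choose the arcs to support functions $\chi_j$ with $\sum_j\chi_j^2=1$ and $\sum_j\chi_j'^2\le C/A^2$, where $C$ is absolute. For every $\Phi$ on the circle,
$$q(\Phi)=\sum_jq(\chi_j\Phi)-\int\Phi^2\sum_j\chi_j'^2\ge(\beta-C/A^2)\|\Phi\|_*^2.$$
Take $A$ with $C/A^2\le\beta/2$. Then (5) gives $M\succ0$ on $\mathbf 1^\perp$, and Lemma 1 completes the proof. ∎
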